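\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\avec}{{\bf a}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Number of Observation Nodes in AND-OR Boolean Networks: A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean network (BN) is observable when the time series of its observation nodes identifies its initial state. Consider a BN with $n$ nodes, each updated by the AND or the OR of $K\geq2$ literals. Using information entropy, Sun, Ching and Akutsu proved that at least $\left[(1-K)+\frac{2^{K}-1}{2^{K}}\log_{2}(2^{K}-1)\right]n$ of the nodes have to be observed. In this paper, we prove their theorem by one double count on the edges of the state cube. The count is self-contained, involves only integers, and gives the larger bound $\frac{2^{K}-K-1}{2^{K}}n$. For instance, $0.188n$ becomes $n/4$ when $K=2$. For the variant in which the outputs are arbitrary Boolean functions of the state, we obtain the original bound, but not the larger one, from the inequality of arithmetic and geometric means.
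\end{abstract}

\section{Introduction}
A Boolean network (BN) consists of $n$ binary nodes, each of which is updated in discrete time by a Boolean function of some of the nodes. The model goes back to Kauffman's work on gene regulation \cite{kauffman}. Usually only some of the nodes, called observation nodes, can be measured. The BN is observable if these measurements determine the initial state, and one would like the number $m$ of observation nodes to be small.

For a given BN, choosing these nodes is an algorithmic problem. In \cite{weiss1}, it was solved in polynomial time for conjunctive BNs, and in \cite{weiss2}, a sub-optimal method was given for general Boolean control networks. Bounds for whole classes of BNs were later obtained by Sun, Ching and Akutsu \cite{sun24}. Their main theorem concerns $K$-AND-OR-BNs, whose update functions are conjunctions or disjunctions of $K$ literals. It states that observability requires $m\geq c_{K}n$, where
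\[
c_{K}=(1-K)+\frac{2^{K}-1}{2^{K}}\log_{2}(2^{K}-1)
\]
\cite[Theorems 1 and 2]{sun24}. They also constructed observable $K$-AND-OR-BNs with $m=\frac{2^{K}-K-1}{2^{K}-1}n$ whenever $2^{K}-1$ divides $n$ \cite[Proposition 2 and Theorem 3]{sun24}. Recently, in \cite{sun26}, both bounds were carried over unchanged to binary ReLU networks.

The proof of the lower bound in \cite{sun24} is the only one that we know of. It takes a uniformly random initial state and computes the entropy of one node at time 1. It then bounds the entropy of the whole state at time 1 by a theorem of \cite{guo}, and concludes that the missing information has to come from the output at time 0. This is the kind of argument that Katona \cite{katona} used for separating systems of sets.

In this paper, we replace it by a count of the pairs of states that differ in a single unobserved node. The proof (Theorem \ref{thm:main}) uses no entropy, probability or convexity, and relies on no earlier result. It yields
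\[
m\geq\frac{2^{K}-K-1}{2^{K}}\,n,
\]
which is larger than $c_{K}n$ for every $K\geq2$ (Corollary \ref{cor:sca}), and is exactly $1-2^{-K}$ times the number of observation nodes in the construction above. The coefficients are compared in Table \ref{tab:summary}. A footnote of \cite{sun24} also mentions outputs that are arbitrary functions of the state rather than single nodes. Theorem \ref{thm:main} does not cover this variant, so we give a direct proof of $m\geq c_{K}n$ for it in Proposition \ref{prop:general}.

\begin{table}[ht!]
\centering
\caption{Coefficients of $n$ for $K$-AND-OR-BNs, to four decimal places.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $K\geq2$ & $K=2$ & $K=3$ & $K=4$\\ \hline
General lower bound in \cite{sun24} & $c_{K}$ & $0.1887$ & $0.4564$ & $0.6627$\\ \hline
General lower bound in Theorem \ref{thm:main} & $\frac{2^{K}-K-1}{2^{K}}$ & $0.2500$ & $0.5000$ & $0.6875$\\ \hline
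Best case upper bound in \cite{sun24} & $\frac{2^{K}-K-1}{2^{K}-1}$ & $0.3333$ & $0.5714$ & $0.7333$\\ \hline
\end{tabular}
\end{table}

The count combines three known ideas. The first is that two states with the same successor can be told apart only at time 0, which underlies \cite[Proposition 4]{sun24}. The second is to count the edges of the cube along which a function changes, as in the definition of average sensitivity. The third is a standard device of combinatorial search: if objects are identified by tests, then for each test at most one object is detected by that test alone. It gives, for example, the degree bound for identifying codes in \cite{karpovsky}; see also \cite[Section 3]{benevides}. Our contribution is to apply this device locally, to the edges at each state, instead of to the set of all states.

\section{Preliminaries}
We follow the notation of \cite{sun24} and write $[1,n]=\{1,\ldots,n\}$. A BN with state $\xvec(t)=[x_{1}(t),\ldots,x_{n}(t)]\in\{0,1\}^{n}$ and output $\yvec(t)=[y_{1}(t),\ldots,y_{m}(t)]$ is given by
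\begin{eqnarray*}
x_{i}(t+1) & = & f_{i}(\xvec(t)),\quad i\in[1,n],\\
y_{j}(t) & = & x_{\phi(j)}(t),\quad j\in[1,m],
\end{eqnarray*}
where $\phi$ maps $[1,m]$ to $[1,n]$. The nodes $x_{\phi(j)}$ are the \emph{observation nodes}, and the other nodes are \emph{unobserved}. The \emph{successor} of a state $\xvec$ is $F(\xvec)=[f_{1}(\xvec),\ldots,f_{n}(\xvec)]$.

\begin{definition}
A BN is \emph{observable} if, for some $N$, the map from $\xvec(0)$ to $[\yvec(0),\ldots,\yvec(N)]$ is injective.
\end{definition}

Two initial states with the same output and the same successor produce the same output at all times. Hence, in an observable BN,
\begin{equation}\label{eq:key}
\mbox{different states with the same output have different successors.}
\end{equation}
This is the only consequence of observability that we use.

\begin{definition}
Let $K\geq2$. A BN is a \emph{$K$-AND-OR-BN} if each $f_{i}$ is the AND or the OR of $K$ literals on distinct variables, where both types may occur in the same BN. The \emph{rare value} of $f_{i}$ is $1$ for an AND and $0$ for an OR. We call $(i,\xvec)$ a \emph{rare pair} if $f_{i}$ takes its rare value at the state $\xvec$.
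\end{definition}

The rare value of $f_{i}$ determines its $K$ inputs and leaves the other $n-K$ variables free. Thus $f_{i}$ takes this value at exactly $2^{n-K}$ states, and there are $n2^{n-K}$ rare pairs.

\section{Boolean networks consisting of AND or OR functions}
In this section, we prove the lower bound for all $K\geq2$ at once, and then compare it with the bounds in \cite{sun24}.

\begin{theorem}\label{thm:main}
If a $K$-AND-OR-BN with $n$ nodes is observable with $m$ observation nodes, then
\[
m\geq\frac{2^{K}-K-1}{2^{K}}\,n.
\]
\end{theorem}

\begin{proof}
An \emph{edge} is an unordered pair of states that differ in one unobserved node and nowhere else. There are at least $(n-m)2^{n-1}$ edges, and the two ends of an edge have the same output.

Let each rare pair $(i,\xvec)$ put one mark on every edge $\{\xvec,\xvec'\}$ along which $f_{i}$ changes, and a second mark on that edge if no other function changes along it.

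\emph{Every edge receives at least two marks.} By (\ref{eq:key}), some function changes along the edge. Each function that changes takes its rare value at one end, and so contributes a mark. If there is only one such function, it contributes two.

\emph{Every rare pair $(i,\xvec)$ places at most $K+1$ marks.} Since $f_{i}$ has $K$ inputs, it changes along at most $K$ edges at $\xvec$. If two of them, $\{\xvec,\xvec'\}$ and $\{\xvec,\xvec''\}$, both received a second mark, then $\xvec'$ and $\xvec''$ would have the same output and the same successor, namely $F(\xvec)$ with its $i$-th bit flipped. This contradicts (\ref{eq:key}).

Counting the marks in both ways, we get
\begin{equation}\label{eq:count}
2(n-m)2^{n-1}\leq(K+1)\,n2^{n-K},
\end{equation}
that is, $n-m\leq(K+1)n/2^{K}$.
\end{proof}

The theorem of Sun, Ching and Akutsu follows by comparing coefficients.

\begin{corollary}\label{cor:sca}
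If a $K$-AND-OR-BN with $n$ nodes is observable with $m$ observation nodes, then $m>c_{K}n$. In particular, $m>0.188n$ when $K=2$.
\end{corollary}

\begin{proof}
Let $r=2^{K}-1\geq3$. Then $\log_{2}r=K-\log_{2}(1+1/r)$, and $(1+1/r)^{r}>2$ by the binomial theorem. Hence
\[
c_{K}=1-\frac{K+\log_{2}\left[(1+1/r)^{r}\right]}{2^{K}}<1-\frac{K+1}{2^{K}},
\]
and Theorem \ref{thm:main} applies.
\end{proof}

\begin{example}
We illustrate the count on the observable BN of \cite[Proposition 2]{sun24}, in which $K=2$, $n=3$, the only observation node is $x_{1}$, and
\[
f_{1}=\overline{x_{2}}\wedge x_{3},\qquad f_{2}=x_{2}\wedge x_{3},\qquad f_{3}=\overline{x_{2}}\wedge\overline{x_{3}}.
\]
For each value $b$ of $x_{1}$ there are four edges and three rare pairs, and the marks are shown in Table \ref{tab:marks}. Each row sums to $2$, and each column sums to at most $K+1=3$. Here, (\ref{eq:count}) reads $16\leq18$.
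\end{example}

\begin{table}[ht!]
\centering
\caption{Marks placed by the rare pairs (columns) on the edges (rows).}
\label{tab:marks}
\begin{tabular}{|c|ccc|}
\hline
 & $(1,[b,0,1])$ & $(2,[b,1,1])$ & $(3,[b,0,0])$\\ \hline
$\{[b,0,0],[b,0,1]\}$ & $1$ & $0$ & $1$\\
$\{[b,0,1],[b,1,1]\}$ & $1$ & $1$ & $0$\\
$\{[b,1,1],[b,1,0]\}$ & $0$ & $2$ & $0$\\
$\{[b,1,0],[b,0,0]\}$ & $0$ & $0$ & $2$\\ \hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:tight}
For $n=2^{K}-1$, Theorem \ref{thm:main} gives
\[
m\geq(2^{K}-K-1)(1-2^{-K})>2^{K}-K-2.
\]
Since $m$ is an integer, the BN of this size constructed in \cite{sun24}, which has $m=2^{K}-K-1$, is optimal among $K$-AND-OR-BNs. For example, when $K=4$ and $n=15$, the optimum is $11$, whereas $m\geq c_{4}n$ gives only $m\geq10$.
\end{remark}

\begin{remark}
The entropy argument takes into account only how often each $f_{i}$ has its rare value. For separating systems made of arbitrary sets of a fixed density, the entropy bound is asymptotically optimal \cite{ahlswede}. The proof of Theorem \ref{thm:main} gains by also using the fact that $f_{i}$ can change in only $K$ directions.
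\end{remark}

\section{Boolean networks with general output functions}
In this section, we let $y_{j}(t)=g_{j}(\xvec(t))$ for arbitrary Boolean functions $g_{1},\ldots,g_{m}$. Property (\ref{eq:key}) still holds, but neighboring states need not share an output, so the count of edges does not apply. We recover the bound $c_{K}n$ by counting states with weights. The method is not new: it is the usual convexity proof of the subadditivity of entropy, specialized so that entropy need not be introduced.

\begin{proposition}\label{prop:general}
If a $K$-AND-OR-BN with $n$ nodes is observable with $m$ arbitrary Boolean output functions, then $m\geq c_{K}n$.
\end{proposition}

\begin{proof}
Let $r=2^{K}-1$. For $\avec\in\{0,1\}^{n}$, let $z(\avec)$ be the number of indices $i$ such that $a_{i}$ is not the rare value of $f_{i}$. Then $\sum_{\avec}r^{z(\avec)}=(1+r)^{n}=2^{Kn}$, and the average of $z(F(\xvec))$ over all states $\xvec$ is $nr/2^{K}$. By (\ref{eq:key}), each $\avec$ is the successor of at most $2^{m}$ states. The inequality of arithmetic and geometric means therefore gives
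\[
r^{nr/2^{K}}\leq2^{-n}\sum_{\xvec}r^{z(F(\xvec))}\leq2^{m-n}\sum_{\avec}r^{z(\avec)}=2^{m-n+Kn}.
\]
Taking logarithms, we obtain $m\geq c_{K}n$.
\end{proof}

\section{Conclusion}
In this paper, the general lower bound of Sun, Ching and Akutsu for $K$-AND-OR-BNs was derived from two observations: each edge receives at least two marks, and each rare pair places at most $K+1$. The same count raised the coefficient from $c_{K}$ to $\frac{2^{K}-K-1}{2^{K}}$, and showed that their construction is optimal when $n=2^{K}-1$.

Two questions are not settled here. The first is whether the denominator $2^{K}$ can be replaced by $2^{K}-1$ for all $n$ and $K$, which would match the best case upper bound. The second is whether Theorem \ref{thm:main} remains true for arbitrary output functions.

\end{document}
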